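\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Hb}{\overline H}
\newcommand{\Hm}{H_{min}}
\newcommand{\nB}{\nabla^B}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cala}{\mathcal A}
\newcommand{\cale}{\mathcal E}
\newcommand{\calf}{\mathcal F}
\newcommand{\call}{\mathcal L}
\newcommand{\caln}{\mathcal N}
\newcommand{\calq}{\mathcal Q}
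\newcommand{\cals}{\mathcal S}
\newcommand{\calt}{\mathcal T}
\newcommand{\calu}{\mathcal U}

\begin{document}

\title{Stationary HJB equations with lifted partial smoothing and unbounded costs: an exact solvability criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the stationary Hamilton-Jacobi-Bellman (HJB) equation of a control problem for a linear stochastic equation in a Hilbert space, under the hypothesis of lifted partial smoothing. The control set is bounded and the control operator may be unbounded. Mild solutions are known to exist for bounded costs and positive discount rates. We allow any real discount rate and any measurable state cost with values in $[0,+\infty]$ that depends on the state through the lifting. We prove that the equation has a nonnegative solution, in a localized mild sense and with a generalized gradient, if and only if the value function $V$ is finite. In that case $V$ is the least nonnegative supersolution, and the only solution dominated by a multiple of $V$. If the discount rate is positive and the null control is admissible, the mild formula holds without localization as soon as that control has finite cost. A short time moment condition gives classical differentiability in the control directions. For costs of polynomial growth we obtain classical mild solutions above a sharp threshold for the discount rate. We also prove a verification theorem and construct nearly optimal delayed feedbacks.
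\end{abstract}

\tableofcontents

\section{Introduction}

The subject of this paper is the stationary Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{HJB}
\lambda v=\cala v+\ell_0+\Hm(\nB v),
\end{equation}
where $\cala$ is an infinite dimensional Ornstein-Uhlenbeck operator, $\ell_0$ is a running cost and $\nB$ is the gradient along a possibly unbounded control operator $B$. Equations of this type are usually rewritten in integral (mild) form and solved by a contraction argument, which uses the smoothing effect of the transition semigroup; see \cite[Chapter 4]{FGS}.

In many models this effect is present only in some directions and only for some functions. Gozzi and Masiero developed a theory of such ``partial smoothing'' for finite horizon problems \cite{GM1,GM2}. In \cite{GM3} they reached state dependent costs by lifting the state to a space of trajectories. Bolli and Gozzi \cite[Theorem 4.6]{BG} carried the method over to \eqref{HJB} and proved existence and uniqueness for large $\lambda$. Bolli and Fuchs \cite{BF} then obtained every $\lambda>0$. Both results are set in spaces of bounded functions and need a bounded $\ell_0$, which excludes even a quadratic cost. An adaptation to polynomial growth, under further assumptions such as exponential stability, is mentioned in \cite[Remark 2.1]{BF}.

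\medskip

We keep the assumptions of \cite{BG} on the dynamics and on the control set, and we determine exactly when \eqref{HJB} can be solved. The rate $\lambda$ is any real number and $\ell_0$ is any lifted measurable function with values in $[0,+\infty]$. No growth, continuity or local boundedness is assumed. Solutions are nonnegative lifted functions which satisfy the mild formula up to stopping times, with a gradient defined through truncations (Definition \ref{def:sol}). Writing $V$ for the value function, we prove the following (Theorem \ref{thm:main} and Corollary \ref{cor:poly}).
\begin{itemize}
\item There is a solution at a point $x$ if and only if $V(x)<\infty$. The function $V$ is the least solution, and the only one with $v\le CV$, or with $v\le C(1+V)$ if $\lambda>0$. No higher power of $1+V$ gives a uniqueness class in general.
\item If $\lambda>0$ and the null control is admissible, then $V$ satisfies the mild formula without localization wherever the term of that formula containing $\ell_0$ is finite.
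\item $V$ is continuously differentiable along $B$ under a short time moment condition on $\ell_0$ and $V$. Growth like $e^{c|x|^2}$, for any $c$, is allowed.
\item If $\ell_0$ grows like $|x|^p$ and $\|e^{tA}\|\le Me^{\omega t}$ with $\omega\ge0$, then for every $\lambda>p\omega$ there is a unique lifted mild solution which has this growth together with its classical $B$-gradient. The threshold $p\omega$ cannot be lowered.
\end{itemize}
The case $p=0$ gives back existence and uniqueness for bounded costs and all $\lambda>0$. Remark \ref{rem:sharp} shows that, for general costs, neither the localization nor the generalized gradient can be avoided.

\medskip

This generality is needed for quite ordinary costs. For a controlled heat equation, the double well cost $\int(x(\xi)^2-1)^2d\xi$ takes the value $+\infty$ in every ball of $L^2$, so no weighted supremum norm with a locally bounded weight can handle it.

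Other methods need assumptions that we do not make. Backward SDEs \cite{FT} require the control to act through the noise. The Gauss-Sobolev approach \cite{CM,GG} requires an invariant measure and square integrable data. In finite dimension, measurable costs are treated by elliptic regularity, see \cite{deFeo}, and see \cite{CPP} for the minimality of the value function in Dirichlet problems. Here we have neither local elliptic estimates nor Girsanov's theorem. We use instead an $L^q$ estimate for the $B$-gradients of the truncations $v\wedge N$ which does not depend on the cost.

Some of the ideas have known antecedents. Estimating truncations, and defining the gradient through them, comes from the $L^1$ theory of elliptic equations \cite{BoGa,BBGGPV}. The isoperimetric gradient bound in Lemma \ref{lem:laws} is the Gaussian case of an inequality of \cite{BL}; related density bounds for stationary equations are in \cite{BKS}. For discrete time problems with nonnegative costs, the minimality of the value function goes back to \cite{Strauch}, and the class $v\le CV$, with the underlying concavity argument, to \cite{Whittle,YB}.

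\medskip

The paper is organized in the following way.
\begin{itemize}
\item Section \ref{sec:setting} contains the control problem and the hypotheses.
\item Section \ref{sec:smoothing} recalls lifted partial smoothing, applies it to the controlled state and constructs the generalized gradient.
\item Section \ref{sec:HJB} states the main theorem, constructs a solution and studies its regularity.
\item Section \ref{sec:verif} builds nearly optimal controls, completes the proof of the main theorem, and gives the verification theorem and the results on polynomial growth.
\item Sections \ref{sec:wave} and \ref{sec:heat} treat a wave equation and a heat equation with boundary control.
\end{itemize}

\section{Abstract Formulation of the Control Problem}\label{sec:setting}

The state equation is
\[
dX_t=AX_t\,dt+Bu_t\,dt+G\,dW_t,\qquad X_0=x\in\Hb .
\]

\begin{hypothesis}\label{hyp:data}
\begin{itemize}
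\item[(i)] $H$, $K$ and $\Xi$ are real separable Hilbert spaces, and $H$ is continuously and densely embedded in a real separable Banach space $\Hb$.
\item[(ii)] $A$ generates a strongly continuous semigroup on $H$, which extends to a strongly continuous semigroup on $\Hb$. Both are denoted by $e^{tA}$.
\item[(iii)] $B\in\call(K,\Hb)$, $G\in\call(\Xi,H)$, and $Q_t=\int_0^te^{sA}GG^*e^{sA^*}ds$ is of trace class for all $t>0$.
\item[(iv)] $W$ is a cylindrical Wiener process in $\Xi$ on a complete probability space, and $(\calf_t)$ is its augmented filtration.
\item[(v)] $U\subset K$ is nonempty, closed and bounded, and $\calu$ is the set of progressively measurable $U$-valued processes. We put $L=\sup_{u\in U}|u|$.
\end{itemize}
\end{hypothesis}

We fix a predictable version of $W_A(t)=\int_0^te^{(t-s)A}G\,dW_s$; continuity of its paths is not assumed. The uncontrolled and controlled states are
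\[
Z^x_t=e^{tA}x+W_A(t),\qquad X^{x,u}_t=Z^x_t+\int_0^te^{(t-s)A}Bu_s\,ds .
\]
We often omit the superscripts. We write $P_tf(x)=\E f(Z_t^x)$ and $R_\alpha f=\int_0^\infty e^{-\alpha t}P_tf\,dt$. Recall that $(\calf_t)$ is right continuous and that every $(\calf_t)$-martingale has a continuous modification.

\begin{hypothesis}\label{hyp:lift}
There are a real separable Hilbert space $\cale$, a strongly continuous semigroup $S_t$ on $\cale$ and an operator $\Upsilon\in\call(\Hb,\cale)$ with $\Upsilon e^{tA}=S_t\Upsilon$, such that the following holds. If $\Sigma_t$ is the covariance of $\Upsilon W_A(t)$, then $\operatorname{Im}(\Upsilon e^{tA}B)\subset\operatorname{Im}\Sigma_t^{1/2}$ for $t>0$, and $\Lambda(t)=\Sigma_t^{-1/2}\Upsilon e^{tA}B$ satisfies
\[
\|\Lambda(t)\|\le\kappa(t):=\kappa_0(t^{-\gamma}\vee1)
\]
for some $\kappa_0>0$ and $\gamma\in(0,1)$.
\end{hypothesis}

A subset of $\Hb$, or a function on $\Hb$, is called \emph{lifted} if it is $\sigma(\Upsilon)$-measurable. Thus the lifted functions are those of the form $f=\hat f\circ\Upsilon$ with $\hat f$ Borel.

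\begin{remark}
In \cite{BG,BF}, $\cale=L^2_\rho(0,\infty;H)$ is an exponentially weighted space, $\Upsilon x$ is the path $t\mapsto\overline{Pe^{tA}}x$ for a selection operator $P$, and $S_t$ is the left shift. Hypothesis \ref{hyp:lift} is then the lifted smoothing hypothesis of those papers, and the bounded lifted functions form their space $\cals^P_\infty(\Hb)$. We will not use the particular form of $\Upsilon$.
\end{remark}

\begin{hypothesis}\label{hyp:cost}
The function $\ell_0:\Hb\to[0,+\infty]$ is lifted, $\ell_1:U\to[0,\infty)$ is Borel and bounded, and $\lambda\in\R$.
\end{hypothesis}

The cost functional and the value function, both with values in $[0,+\infty]$, are
\[
J(x;u)=\E\int_0^\infty e^{-\lambda t}\big[\ell_0(X_t^{x,u})+\ell_1(u_t)\big]dt,\qquad V(x)=\inf_{u\in\calu}J(x;u).
\]
If $\lambda>0$, costs that are only bounded from below reduce to this case by adding constants. Hypotheses \ref{hyp:data}, \ref{hyp:lift} and \ref{hyp:cost} are in force throughout Sections \ref{sec:smoothing}--\ref{sec:verif}.

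\section{Recalling and Extending Partial Smoothing}\label{sec:smoothing}

\subsection{Lifted partial smoothing and the controlled state}

We first recall the Gaussian computation behind \cite{GM3,BG}. For $t>0$ and $k\in K$, the random variable $\zeta_t(k)=\langle\Lambda(t)k,\Sigma_t^{-1/2}\Upsilon W_A(t)\rangle$ is centered Gaussian with variance $|\Lambda(t)k|^2$. For lifted $f\ge0$, the Cameron-Martin formula gives
\[
P_tf(x+Bk)=\E\big[f(Z^x_t)\,e^{\zeta_t(k)-|\Lambda(t)k|^2/2}\big].
\]
The exponential is a smooth map from $K$ to each $L^s(\Omega)$, $s<\infty$, with derivatives bounded on bounded sets. Hence, if $f$ is lifted and $P_t|f|^r(x)<\infty$ for some $r>1$, the map $k\mapsto P_tf(x+Bk)$ is of class $C^1$. We denote by $\nB\varphi(x)$ the Fr\'echet gradient at $k=0$ of $k\mapsto\varphi(x+Bk)$. By H\"older's inequality,
\begin{gather}
\langle\nB P_tf(x),k\rangle=\E[f(Z_t^x)\zeta_t(k)],\qquad
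|\nB P_tf(x)|\le c_r\kappa(t)\big(P_t|f|^r(x)\big)^{1/r},\label{eq:grad}\\
\sup_{|k|\le R}|\nB P_tf(x+Bk)|\le C_{r,t,R}\big(P_t|f|^r(x)\big)^{1/r},\label{eq:gradloc}
\end{gather}
with $c_2=1$. For bounded lifted $f$, the functions $P_tf(x)$ and $\nB P_tf(x)$ are Borel functions of $(t,\Upsilon x)$, and they are continuous in $x$ if $f$ is continuous.

We call \emph{bounded potential} a function $\varphi=R_\alpha\psi$ with $\alpha>0$ and $\psi$ bounded and lifted, and we put $\cala\varphi=\alpha\varphi-\psi$. By \eqref{eq:grad}, $k\mapsto\varphi(x+Bk)$ is $C^1$, and $\nB\varphi=\int_0^\infty e^{-\alpha t}\nB P_t\psi\,dt$ is bounded and lifted.

\begin{lemma}\label{lem:dynkin}
Let $u$ be a bounded progressively measurable $K$-valued process and $X=X^{x,u}$. For bounded lifted $f$ and $0\le s\le t$,
\begin{equation}\label{eq:duhamel}
\E[f(X_t)|\calf_s]=P_{t-s}f(X_s)+\E\Big[\int_s^t\langle\nB P_{t-r}f(X_r),u_r\rangle dr\Big|\calf_s\Big].
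\end{equation}
For a bounded potential $\varphi=R_\alpha\psi$,
\begin{equation}\label{eq:dynkin}
e^{-\alpha s}\varphi(X_s)=\E\Big[\int_s^\infty e^{-\alpha r}\big(\psi(X_r)-\langle\nB\varphi(X_r),u_r\rangle\big)dr\Big|\calf_s\Big].
\end{equation}
In particular $\varphi(X_t)$ has a continuous modification, and $\varphi(X_t)-\int_0^t[\cala\varphi(X_r)+\langle\nB\varphi(X_r),u_r\rangle]dr$ is a martingale.
\end{lemma}

\begin{proof}
Suppose first that $u$ equals an $\calf_s$-measurable $k$ on $(s,s']$, where $s'\le t$. Put $h_r=\Upsilon e^{(t-r)A}Bk$. For $\sigma\in[s,s']$,
\[
m(\sigma):=\E[P_{t-\sigma}f(X_\sigma)|\calf_s]=\int_\cale\hat f\Big(\Upsilon e^{(t-s)A}X_s+\int_s^\sigma h_r\,dr+z\Big)\caln(0,\Sigma_{t-s})(dz).
\]
Since $\Sigma_{t-r}\le\Sigma_{t-s}$, the vector $h_r$ lies in the Cameron-Martin space of $\caln(0,\Sigma_{t-s})$, with norm at most $\kappa(t-r)|k|$. This bound is integrable in $r$. The Gaussian integral is a $C^1$ function of a Cameron-Martin shift, with bounded derivative. So $m$ is absolutely continuous and, for a.e.\ $\sigma$,
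\[
m'(\sigma)=\frac d{d\theta}\Big|_{\theta=0}\E[P_{t-\sigma}f(X_\sigma+\theta Bk)|\calf_s]=\E[\langle\nB P_{t-\sigma}f(X_\sigma),k\rangle|\calf_s].
\]
Summing over intervals gives \eqref{eq:duhamel} for adapted step processes.

A general $u$ is a limit in $L^1([0,t]\times\Omega;K)$ of uniformly bounded adapted step processes, and the states converge in probability at each time. This gives \eqref{eq:duhamel} when $\hat f$ is continuous. By \eqref{eq:grad}, the identity is preserved under bounded pointwise convergence of $\hat f$. The monotone class theorem extends it to all bounded Borel $\hat f$.

To obtain \eqref{eq:dynkin}, take $f=\psi$, multiply by $e^{-\alpha t}$ and integrate over $t>s$. The last assertion follows by integration by parts.
\end{proof}

On $\sigma(\Upsilon)$ we introduce the probability measure
\[
\nu_x=\int_0^\infty e^{-t}\,\P(Z_t^x\in\cdot)\,dt .
\]
When $x$ is fixed we write $\|\cdot\|_r$ for the norm of $L^r(\nu_x)$, $r<\infty$, while $\|\cdot\|_\infty$ is always the supremum norm. Let $\Phi$ be the standard normal distribution function, and put $\Theta_a(p)=\Phi(\Phi^{-1}(p)+a)$ for $p\in[0,1]$.

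\begin{lemma}\label{lem:laws}
Let $u\in\calu$ and $a(t)=L\int_0^t\kappa(s)\,ds$. For every lifted set $E$,
\begin{equation}\label{eq:laws}
\P(X_t\in E)\le\Theta_{a(t)}\big(\P(Z_t\in E)\big),\qquad \P(Z_t\in E)\le\Theta_{a(t)}\big(\P(X_t\in E)\big).
\end{equation}
For $r>1$, $T>0$ and lifted $f\ge0$,
\begin{equation}\label{eq:krylov}
\E\int_0^Tf(X_t)\,dt\le C_{r,T}\|f\|_r ,
\end{equation}
with a constant that does not depend on $u$. In particular, $X$ spends zero time in $\nu_x$-null sets.
\end{lemma}

\begin{proof}
The function $I=\Phi'\circ\Phi^{-1}$ is concave. If $\zeta$ is standard normal and $0\le F\le1$ is a random variable, then $|\E[F\zeta]|\le I(\E F)$, because for given $\E F$ the extreme values are attained at indicators of half lines in $\zeta$. Let $f=\delta+(1-2\delta)\one_E$ with $0<\delta<1/2$. Then \eqref{eq:grad} gives $|\nB P_sf|\le\kappa(s)I(P_sf)$.

Put $m(s)=\E P_{t-s}f(X_s)$. By \eqref{eq:duhamel} and Jensen's inequality, $m$ is absolutely continuous and $|m'(s)|\le L\kappa(t-s)I(m(s))$. Thus $|\Phi^{-1}(m(t))-\Phi^{-1}(m(0))|\le a(t)$. Letting $\delta\to0$ proves \eqref{eq:laws}.

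If $\P(\zeta>c)=p$, then $\Theta_a(p)=\E[\one_{\zeta>c}\,e^{a\zeta-a^2/2}]\le C_{a,r_1}p^{1/r_1}$ for every $r_1>1$. Take $r_1<r$, apply \eqref{eq:laws} to the sets $\{f>s\}$, use Chebyshev's inequality and integrate in $s$. This gives $\E f(X_t)\le C(P_tf^r(x))^{1/r}$ for $t\le T$. H\"older's inequality in $t$ yields \eqref{eq:krylov}.
\end{proof}

A measurable feedback need not produce a well posed closed loop equation, but a delayed one always does. Indeed, if $b:\Hb\to U$ is Borel and $\delta>0$, the relation $u_t=b(X^{x,u}_{(t-\delta)^+})$ defines an element of $\calu$, successively on the intervals $[i\delta,(i+1)\delta]$. The next lemma controls the effect of the delay.

\begin{lemma}\label{lem:delay}
Let $b$ be a lifted function with countably many values. For all $x$ and $T$,
\[
\lim_{\delta\to0}\ \sup_{u\in\calu}\int_0^T\P\big(b(X_t^{x,u})\ne b(X^{x,u}_{(t-\delta)^+})\big)\,dt=0 .
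\]
\end{lemma}

\begin{proof}
We may assume that $b$ takes values in $\N$. Given $\eta>0$, choose a bounded Lipschitz function $\psi$ on $\cale$ such that $E=\{|b-\psi\circ\Upsilon|\ge1/4\}$ has $\nu_x(E)\le\eta$. If $t\ge\delta$ and $b(X_t)\ne b(X_{t-\delta})$, then $X_t\in E$, or $X_{t-\delta}\in E$, or $|\psi(\Upsilon X_t)-\psi(\Upsilon X_{t-\delta})|\ge1/2$. By \eqref{eq:krylov}, the first two events contribute at most $C_T\eta^{1/2}$. For the third we use
\[
|\Upsilon X_t-\Upsilon X_{t-\delta}|\le|\Upsilon Z_t-\Upsilon Z_{t-\delta}|+C\delta+L\int_0^T\|(S_\delta-I)\Upsilon e^{sA}B\|\,ds .
\]
The right side does not depend on $u$. The process $\Upsilon Z$ is continuous in mean square. The operator $\Upsilon e^{sA}B=\Sigma_s^{1/2}\Lambda(s)$ is compact for $s>0$, so the integral tends to zero by dominated convergence. Let $\delta\to0$ and then $\eta\to0$.
\end{proof}

\subsection{The generalized $B$-gradient}

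We fix once and for all an exponent
\[
1<q<1/\gamma .
\]
Let $x\in\Hb$. From the definition of $\nu_x$ we have $\nu_x(P_tf)\le e^t\nu_x(f)$ for $f\ge0$. The functions $\hat f\circ\Upsilon$ with $\hat f\in C_b(\cale)$ are dense in $L^r(\nu_x)$ for $1\le r<\infty$. Hence $P_t$ is a strongly continuous semigroup on these spaces. For bounded lifted $f$ and $0<t\le1$, the definition of $\nu_x$ and \eqref{eq:grad} also give
\begin{equation}\label{eq:nu}
|\nu_x(P_tf-f)|\le4t\|f\|_\infty,\qquad\|\nB P_tf\|_q\le Ct^{-\gamma}\|f\|_q .
\end{equation}

\begin{definition}
We denote by $\calq_x$ the space of bounded lifted functions $f$ such that
\[
[f]_x:=\sup_{0<t\le1}t^{-1}\|P_tf-f\|_1<\infty .
\]
For bounded lifted $f$ we put $D_0f(y)=\lim_{j\to\infty}\nB P_{2^{-j}}f(y)$ where the limit exists in $K$, and $D_0f(y)=0$ elsewhere.
\end{definition}

The function $D_0f$ is lifted and does not depend on $x$. A bounded potential $\varphi=R_\alpha\psi$ belongs to $\calq_x$, since $P_t\varphi-\varphi=\int_0^tP_s\cala\varphi\,ds$. It satisfies $D_0\varphi=\nB\varphi$, since $P_t\varphi=e^{\alpha t}\int_t^\infty e^{-\alpha s}P_s\psi\,ds$.

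By the first inequality in \eqref{eq:nu}, a one-sided bound suffices to estimate $[f]_x$. With either choice of sign,
\begin{equation}\label{eq:oneside}
\|P_tf-f\|_1\le2\|(P_tf-f)^\pm\|_1+4t\|f\|_\infty .
\end{equation}

\begin{proposition}\label{prop:D}
\begin{itemize}
\item[(i)] If $f\in\calq_x$, the limit defining $D_0f$ exists $\nu_x$-a.e.\ and in $L^q(\nu_x;K)$. For $t=2^{-j}$, $j\ge0$,
\begin{equation}\label{eq:interp}
\|D_0f\|_q\le C\Big(t^{-\gamma}\|f\|_q+t^{1/q-\gamma}\|f\|_\infty^{1-1/q}[f]_x^{1/q}\Big).
\end{equation}
\item[(ii)] Suppose that $\sup_n(\|f_n\|_\infty+[f_n]_x)<\infty$ and that $f_n$ converges in $L^1(\nu_x)$ to a bounded lifted $f$. Then $f\in\calq_x$ and $D_0f_n\to D_0f$ in $L^q(\nu_x;K)$.
\item[(iii)] If $f\in\calq_x$ and $N\in\R$, then $f\wedge N\in\calq_x$ and $D_0(f\wedge N)=\one_{f<N}D_0f$, $\nu_x$-a.e.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:nu},
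\[
\|\nB P_{2t}f-\nB P_tf\|_q\le Ct^{-\gamma}\|P_tf-f\|_q\le Ct^{1/q-\gamma}\|f\|_\infty^{1-1/q}[f]_x^{1/q}.
\]
Since $1/q>\gamma$, these bounds are summable over dyadic $t$. This proves the convergence and \eqref{eq:interp}. It also shows that $D_0$ is linear on $\calq_x$, up to $\nu_x$-null sets.

(ii) We have $[f]_x\le\liminf_n[f_n]_x$ and $\|f_n-f\|_q\to0$. Apply \eqref{eq:interp} to $f_n-f$, let $n\to\infty$, and then let $t\to0$.

(iii) Let $\theta\in C^2(\R)$ be convex with $|\theta'|\le1$. Jensen's inequality gives $P_t\theta(f)-\theta(f)\ge-|P_tf-f|$. By \eqref{eq:oneside}, $[\theta(f)]_x\le2[f]_x+4\|\theta(f)\|_\infty$. For fixed $y$, the Taylor remainder
\[
\rho_y=\theta(f)-\theta(f(y))-\theta'(f(y))\,(f-f(y))
\]
satisfies $|\rho_y|^q\le C(f-f(y))^2$, and
\[
\nB P_t\rho_y(y)=\nB P_t\theta(f)(y)-\theta'(f(y))\nB P_tf(y).
\]
Moreover,
\[
\int P_t\big[(f-f(y))^2\big](y)\,\nu_x(dy)=\nu_x\big(P_t(f^2)-f^2\big)-2\nu_x\big(f\,(P_tf-f)\big)\le Ct .
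\]
Hence \eqref{eq:grad} yields $\|\nB P_t\theta(f)-\theta'(f)\nB P_tf\|_q\le Ct^{1/q-\gamma}$, and so $D_0\theta(f)=\theta'(f)D_0f$ a.e.

Choose such functions $\theta_n$ with $\theta_n=0$ on $(-\infty,0]$ and $\theta_n'=1$ on $[1/n,\infty)$. By (ii), $f^+\in\calq_x$ and $D_0f^+=\one_{f>0}D_0f$ a.e. It remains to write $f\wedge N=N-(N-f)^+$.
\end{proof}

\begin{definition}
Let $v:\Hb\to[0,+\infty]$ be lifted. Its \emph{generalized $B$-gradient} is the lifted function $Dv$ which equals $D_0(v\wedge n)$ on $\{n-1\le v<n\}$, for $n=1,2,\dots$, and equals $0$ on $\{v=+\infty\}$. We write $v\in\calt_x$ if $v\wedge N\in\calq_x$ for every $N>0$.
\end{definition}

By Proposition \ref{prop:D}, every $v\in\calt_x$ satisfies
\begin{equation}\label{eq:trunc}
\one_{v<N}Dv=D_0(v\wedge N)\quad\text{in }L^q(\nu_x;K),\qquad N>0 .
\end{equation}
If $v\ge0$ is a bounded potential, then $Dv=\nB v$, $\nu_x$-a.e.

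\section{Solving the Hamilton-Jacobi-Bellman Equation}\label{sec:HJB}

\subsection{Local Mild Solutions and the Main Theorem}

For $p\in K$ and $u\in U$ we set
\[
H_{CV}(p;u)=\langle p,u\rangle+\ell_1(u),\qquad\Hm(p)=\inf_{u\in U}H_{CV}(p;u),\qquad\Delta(p,u)=H_{CV}(p;u)-\Hm(p).
\]
The function $\Hm$ is concave and $L$-Lipschitz, and
\begin{equation}\label{eq:H}
\Hm(p)\ge-L|p|,\qquad0\le\Delta(p,u)\le2L|p|+\|\ell_1\|_\infty .
\end{equation}
The mild form of \eqref{HJB} is
\begin{equation}\label{eq:mild}
v(x)=\int_0^\infty e^{-\lambda t}P_t\big[\ell_0+\Hm(Dv)\big](x)\,dt .
\end{equation}
This integral is taken along the uncontrolled process. It may diverge although some control has finite cost, and for this reason we localize it.

\begin{definition}\label{def:sol}
A lifted function $v:\Hb\to[0,+\infty]$ is a \emph{local mild solution} of \eqref{HJB} at $x\in\Hb$ if:
\begin{itemize}
\item[(i)] $v\in\calt_x$, and the process $v(Z^x_t)$ has a real valued continuous modification $Y$;
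\item[(ii)] $g=\ell_0+\Hm(Dv)$ satisfies $\int_0^t|g(Z_s^x)|\,ds<\infty$ a.s.\ for all $t$, and
\begin{equation}\label{eq:locmart}
e^{-\lambda t}Y_t+\int_0^te^{-\lambda s}g(Z_s^x)\,ds
\end{equation}
is a local martingale.
\end{itemize}
If \eqref{eq:locmart} is only a local supermartingale, $v$ is a \emph{local mild supersolution} at $x$. A local mild solution at $x$ is a \emph{mild solution} at $x$ if $R_\lambda[\ell_0+|\Hm(Dv)|](x)<\infty$ and \eqref{eq:mild} holds.
\end{definition}

Condition (i) implies $v(x)<\infty$. The martingale condition says that, for some stopping times $\tau_n\uparrow\infty$,
\[
v(x)=\E\Big[e^{-\lambda\tau}Y_\tau+\int_0^\tau e^{-\lambda s}g(Z_s^x)\,ds\Big]
\]
for all bounded stopping times $\tau\le\tau_n$. The mild solutions of \cite{BG,BF} are bounded potentials. By Lemma \ref{lem:dynkin}, the nonnegative ones are mild solutions at every point in the present sense.

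\begin{theorem}\label{thm:main}
Assume Hypotheses \ref{hyp:data}, \ref{hyp:lift} and \ref{hyp:cost}. Then $V$ is lifted, and the following holds for every $x\in\Hb$.
\begin{itemize}
\item[(i)] \emph{Existence.} Equation \eqref{HJB} has a local mild solution at $x$ if and only if $V(x)<\infty$. In this case $V$ is one.
\item[(ii)] \emph{Minimality and uniqueness.} Every local mild supersolution $v$ at $x$ satisfies $v(x)\ge V(x)$. If $v$ is a local mild solution at $x$ and $v\le CV$ on $\Hb$ for some $C>0$, then $v(x)=V(x)$. If $\lambda>0$, the condition $v\le C(1+V)$ suffices.
\item[(iii)] \emph{Mild form.} Let $\lambda>0$ and $0\in U$. Then \eqref{HJB} has a mild solution at $x$ if and only if $R_\lambda\ell_0(x)<\infty$. In this case $V$ is one.
\item[(iv)] \emph{Regularity.} Suppose that, for some $r>1$ and $R,T>0$,
\begin{equation}\label{eq:moment}
\sup_{|k|<R}\ \sup_{0\le t\le T}P_t\big[(\ell_0+V)^r\big](x+Bk)<\infty .
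\end{equation}
Then $k\mapsto V(x+Bk)$ is continuously Fr\'echet differentiable for $|k|<R$. If \eqref{eq:moment} holds at every point, then $DV=\nB V$, $\nu_y$-a.e., for all $y\in\Hb$. This is the case if $\ell_0(y)+V(y)\le Ce^{c|y|^2}$ on $\Hb$ for some $C,c>0$.
\end{itemize}
\end{theorem}

In the rest of this section we construct a solution $\bar v\le V$ and study its regularity. The proof of the theorem is completed in Section \ref{sec:end}.

\subsection{Construction of a Solution}

We will use the following selection property. If $w:\Hb\to K$ is lifted and $\eps>0$, there is a lifted function $b:\Hb\to U$ with countably many values such that
\begin{equation}\label{eq:select}
\Delta(w(y),b(y))\le\eps,\qquad y\in\Hb .
\end{equation}
Indeed, take a sequence $(u_i,\ell_1(u_i))$ dense in the graph of $\ell_1$, and let $b(y)$ be the first $u_i$ that satisfies the inequality.

Fix $\mu>\lambda\vee1$ such that $L\int_0^\infty e^{-\mu t}\kappa(t)\,dt<1$. The first assertion of the next lemma is the contraction argument of \cite{BG}.

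\begin{lemma}\label{lem:bounded}
Let $c\ge0$ be bounded and lifted. There is a unique bounded potential $v=\cals c$ such that $v=R_\mu[c+\Hm(\nB v)]$, and it is continuous if $c$ is. For $u\in\calu$,
\begin{equation}\label{eq:boundedid}
e^{-\mu t}v(X_t)=\E\Big[\int_t^\infty e^{-\mu s}\big(c(X_s)+\ell_1(u_s)-\Delta(\nB v(X_s),u_s)\big)ds\Big|\calf_t\Big].
\end{equation}
Moreover $v(x)=\inf_{u\in\calu}\E\int_0^\infty e^{-\mu s}[c(X_s)+\ell_1(u_s)]\,ds$. In particular $\cals c\ge0$, and $\cals$ is order preserving.
\end{lemma}

\begin{proof}
By \eqref{eq:grad}, the map $w\mapsto\nB R_\mu[c+\Hm(w)]$ is a contraction of the Banach space of bounded lifted $K$-valued functions. If $c$ is continuous, it preserves the closed subspace of continuous functions. This gives $v$, and \eqref{eq:boundedid} is \eqref{eq:dynkin}.

Take $b$ as in \eqref{eq:select} for $w=\nB v$, and let $u_t=b(X_{(t-\delta)^+})$. Then $\Delta(\nB v(X_t),u_t)\le\eps+C\one_{u_t\ne b(X_t)}$. By Lemma \ref{lem:delay}, the term containing $\Delta$ in \eqref{eq:boundedid}, at $t=0$, is arbitrarily small for suitable $\eps$ and $\delta$. Since $\Delta\ge0$, the formula for $v(x)$ follows.
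\end{proof}

We remove the bound on the cost and lower the discount rate by a single monotone iteration:
\begin{equation}\label{eq:iter}
v_0=0,\qquad c_n=\big(\ell_0+(\mu-\lambda)v_{n-1}\big)\wedge n,\qquad v_n=\cals c_n,\qquad w_n=\nB v_n .
\end{equation}
By induction, $v_n$ and $c_n$ are nondecreasing in $n$. The function $\bar v=\sup_nv_n$ is lifted, and $c_n\uparrow\ell_0+(\mu-\lambda)\bar v$.

\begin{lemma}\label{lem:upper}
Let $u\in\calu$ and $l_s=\ell_0(X_s)+\ell_1(u_s)$. For all $t\ge0$,
\begin{equation}\label{eq:upper}
e^{-\lambda t}\bar v(X_t)\le\E\Big[\int_t^\infty e^{-\lambda s}l_s\,ds\Big|\calf_t\Big].
\end{equation}
In particular $\bar v\le V$.
\end{lemma}

\begin{proof}
The inequality holds for $v_0$. If it holds for $v_{n-1}$, then \eqref{eq:boundedid} and Tonelli's theorem give
\[
e^{-\mu t}v_n(X_t)\le\E\Big[\int_t^\infty l_s\Big(e^{-\mu s}+(\mu-\lambda)e^{-\lambda s}\int_t^se^{-(\mu-\lambda)r}dr\Big)ds\Big|\calf_t\Big].
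\]
The factor in parentheses equals $e^{-(\mu-\lambda)t}e^{-\lambda s}$, so the inequality holds for $v_n$. Let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:tanaka}
Let $v\ge0$ and $g$ be lifted. Suppose that $v(Z^x_t)$ has a real valued continuous modification $Y$ and that $Y_t+\int_0^tg(Z_s)\,ds$ is a continuous local supermartingale. Let $N>0$ and $f=v\wedge N$, and let $h\in L^1(\nu_x)$ satisfy $h\ge-\one_{v<N}\,g$ a.e. Then $Y_t\wedge N-\int_0^th(Z_s)\,ds$ is a supermartingale, and for each $t>0$
\begin{equation}\label{eq:tanaka}
P_tf-f\le\int_0^tP_sh\,ds\qquad\nu_x\text{-a.e.}
\end{equation}
Consequently $[f]_x\le2e\|h^+\|_1+4N$.
\end{lemma}

\begin{proof}
By Tanaka's formula for $(N-Y)^+$, the process $Y_t\wedge N-\int_0^t\one_{Y_s<N}\,dY_s$ is nonincreasing. Also $Y_s=v(Z_s)$, $ds\otimes\P$-a.e. Hence $Y_t\wedge N-\int_0^th(Z_s)\,ds$ is a local supermartingale. On $[0,T]$ it is dominated by the integrable variable $N+\int_0^T|h(Z_s)|\,ds$, so it is a supermartingale.

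By the Markov property, \eqref{eq:tanaka} holds a.s.\ at the point $Z_s$, for every $s$. Therefore it holds $\nu_x$-a.e. The last bound follows from \eqref{eq:oneside}.
\end{proof}

\begin{proposition}\label{prop:exist}
If $\bar v(x)<\infty$, then $\bar v$ is a local mild solution at $x$, and $w_n\to D\bar v$ in $\nu_x$-measure.
\end{proposition}

\begin{proof}
\emph{Step 1: $\bar v$ is finite $\nu_x$-a.e.} By Lemma \ref{lem:bounded}, for each $n$ there is $u^n\in\calu$ whose cost, for the data $c_n$ and $\mu$, is at most $\bar v(x)+1$. Then \eqref{eq:boundedid} gives $\E v_n(X_t^{x,u^n})\le e^{\mu t}(\bar v(x)+1)$. By the second inequality in \eqref{eq:laws},
\[
\P(v_n(Z_t)>N)\le\Theta_{a(t)}\Big(1\wedge\frac{e^{\mu t}(\bar v(x)+1)}N\Big).
\]
Let $n\to\infty$ and then $N\to\infty$.

\emph{Step 2: an estimate for the truncations.} Let $Y^n$ be the continuous modification of $v_n(Z_t)$. By Lemma \ref{lem:dynkin},
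\[
M^n_t=Y^n_t+\int_0^t\big[c_n+\Hm(w_n)-\mu v_n\big](Z_s)\,ds
\]
is a martingale. Put $f=v_n\wedge N$. By Proposition \ref{prop:D}(iii), $f\in\calq_x$ and $D_0f=\one_{v_n<N}w_n$ a.e. Since $c_n\ge0$, the bound \eqref{eq:H} allows us to apply Lemma \ref{lem:tanaka} with
\[
h_{n,N}=\mu f+L|D_0f| .
\]
Combining its conclusion with \eqref{eq:interp} for $t=1$, we find
\[
[f]_x\le C\big(N+\|D_0f\|_q\big)\le C\big(N+N^{1-1/q}[f]_x^{1/q}\big).
\]
As $[f]_x$ is finite and $q>1$, this implies
\begin{equation}\label{eq:energy}
[v_n\wedge N]_x\le CN ,
\end{equation}
with $C$ independent of $n$, $N$ and $\ell_0$. By Proposition \ref{prop:D}(ii), $\bar v\in\calt_x$ and
\begin{equation}\label{eq:gradconv}
\one_{v_n<N}w_n\to\one_{\bar v<N}D\bar v\quad\text{in }L^q(\nu_x;K).
\end{equation}
Since $v_n\le\bar v$, Step 1 gives the convergence in measure.

\emph{Step 3: no explosion.} Outside a null set, $Y^n_t$ is nondecreasing in $n$ for all $t$. Put $Y_t=\sup_nY_t^n$, which is a modification of $\bar v(Z_t)$. Stop the supermartingale of Lemma \ref{lem:tanaka} when $Y^n$ reaches $N$. This gives
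\[
\P\Big(\sup_{t\le T}Y^n_t\ge N\Big)\le\frac{\bar v(x)+e^T\|h_{n,N}\|_1}N .
\]
By Step 1, $\eps_N=\|\bar v\wedge N\|_q/N$ tends to zero. By \eqref{eq:interp} and \eqref{eq:energy}, for every $t=2^{-j}$,
\[
\sup_n\frac{\|h_{n,N}\|_1}N\le C\big(t^{-\gamma}\eps_N+t^{1/q-\gamma}\big).
\]
Letting $N\to\infty$ and then $t\to0$, we see that the probability above tends to zero uniformly in $n$. Hence the paths of $Y$ are a.s.\ locally bounded. The stopping times
\[
\rho_N=N\wedge\inf\{t:Y_t>N\}=N\wedge\inf_n\,\inf\{t:Y_t^n>N\}
\]
therefore increase to $\infty$ a.s.

\emph{Step 4: passage to the limit.} Fix $N>\bar v(x)$ and write $\rho=\rho_N$. By continuity, $0\le Y^n\le N$ on $[0,\rho]$. For a.e.\ $s<\rho$ we have $\bar v(Z_s)\le N$. So \eqref{eq:gradconv}, at level $N+1$, and dominated convergence give
\[
\E\int_0^\rho\big[\,|\Hm(w_n)-\Hm(D\bar v)|+|v_n-\bar v|\,\big](Z_s)\,ds\to0 .
\]
Since $\E M^n_\rho=v_n(x)\le\bar v(x)$, the sequence $\E\int_0^\rho c_n(Z_s)\,ds$ is bounded. By monotone convergence, $c_n(Z_s)$ tends to $[\ell_0+(\mu-\lambda)\bar v](Z_s)$ in $L^1(ds\otimes\P)$ on $\{s<\rho\}$. It follows that $M^n_\rho$ converges in $L^1(\Omega)$.

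By Doob's maximal inequality, $M^n_{t\wedge\rho}$ converges in probability, uniformly in $t$, to a continuous martingale. The integral terms also converge uniformly in probability. Hence so does $Y^n_{t\wedge\rho}$, and its pointwise limit $Y_{t\wedge\rho}$ is a.s.\ continuous. Thus $Y$ is continuous, and
\[
Y_t+\int_0^t\big[\ell_0+\Hm(D\bar v)-\lambda\bar v\big](Z_s)\,ds
\]
is a local martingale. Integration by parts shows that \eqref{eq:locmart} is one too.
\end{proof}

\subsection{Classical Differentiability}

\begin{proposition}\label{prop:reg}
Let $r>1$, $0<T\le1$ and $O=\{x+Bk:|k|<R\}$. Suppose that $P_t[(\ell_0+\bar v)^r]\le M^r$ on $O$ for $0\le t\le T$. Then $k\mapsto\bar v(x+Bk)$ is $C^1$ for $|k|<R$, and $w_n\to\nB\bar v$ uniformly on $O$. For $0<\tau\le T/2$ we have, on $O$,
\begin{equation}\label{eq:reg}
|w_n|\le C(1+M),\qquad|\nB\bar v-e^{-\mu\tau}\nB P_\tau\bar v|\le C(1+M)\tau^{1-\gamma},
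\end{equation}
where $C$ does not depend on $x$, $R$, $M$, $n$ or $\tau$.
\end{proposition}

\begin{proof}
The equation for $v_n$ gives
\begin{equation}\label{eq:window}
w_n=e^{-\mu\tau}\nB P_\tau v_n+\int_0^\tau e^{-\mu t}\nB P_t[c_n+\Hm(w_n)]\,dt .
\end{equation}
Fix $y\in O$ and put $\beta(s)=(P_s|w_n|^r(y))^{1/r}$. By \eqref{eq:grad} and Minkowski's inequality, for $s+\tau\le T$,
\[
\beta(s)\le C\tau^{-\gamma}M+C\int_0^\tau t^{-\gamma}\big(1+M+\beta(s+t)\big)dt .
\]
The number $\beta^*=\sup_{0\le s<T}(T-s)^\gamma\beta(s)$ is finite, because $w_n$ is bounded. Taking $\tau=\eta(T-s)$ with $\eta\le1/2$, we obtain
\[
\beta^*\le C\eta^{-\gamma}(1+M)+C\eta^{1-\gamma}\beta^* .
\]
For small $\eta$ the last term is absorbed. So $\beta(s)\le C(1+M)$ for $s\le T/2$, and $s=0$ gives the first bound in \eqref{eq:reg}. Returning to \eqref{eq:window}, we get
\[
|w_n-e^{-\mu\tau}\nB P_\tau v_n|\le C(1+M)\tau^{1-\gamma}\quad\text{on }O,\qquad\tau\le T/2 .
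\]
For fixed $\tau$, dominated convergence and \eqref{eq:gradloc} show that $\nB P_\tau v_n\to\nB P_\tau\bar v$ uniformly on $O$. Hence $(w_n)$ is uniformly Cauchy on $O$. The $C^1$ functions $k\mapsto v_n(x+Bk)$ thus converge pointwise, with uniformly convergent gradients. The remaining assertions follow.
\end{proof}

\section{Verification and Synthesis of Controls}\label{sec:verif}

\subsection{Supersolutions along Controlled Trajectories}

Definition \ref{def:sol} involves only the uncontrolled process. We now transfer it to the controlled one, without any change of measure on paths.

\begin{proposition}\label{prop:transfer}
Let $v$ be a local mild supersolution at $x$, let $u\in\calu$, and let $N,T>0$. Put
\[
\Gamma_t=\int_0^t\one_{v(X_s)\ge N}\,ds,\qquad\tau=\tau_N(u)=\inf\{t:\Gamma_t>0\}.
\]
Then
\begin{multline}\label{eq:transfer}
N\,\E\big[e^{-\lambda\tau}\one_{\tau<T}\big]+\E\int_0^{\tau\wedge T}e^{-\lambda s}\big[\ell_0(X_s)+\ell_1(u_s)\big]ds\\
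\le v(x)+\E\int_0^{\tau\wedge T}e^{-\lambda s}\Delta(Dv(X_s),u_s)\,ds<\infty .
\end{multline}
\end{proposition}

\begin{proof}
We have $v(X_s)<N$ for a.e.\ $s<\tau$. So the right side is finite by \eqref{eq:H}, \eqref{eq:trunc} and \eqref{eq:krylov}. Fix $m>0$ and put
\[
f=v\wedge N,\qquad h=\one_{v<N}\big(\lambda v-\ell_0\wedge m-\Hm(Dv)\big)\in L^q(\nu_x).
\]
After an integration by parts in \eqref{eq:locmart}, Lemma \ref{lem:tanaka} applies with $g=\ell_0+\Hm(Dv)-\lambda v$ on $\{v<\infty\}$. Hence \eqref{eq:tanaka} holds.

For $0<\eps\le1$ let $f_\eps=\eps^{-1}\int_0^\eps P_sf\,ds$, and define $h_\eps$ in the same way. We have
\[
P_tf_\eps-f_\eps=\int_0^tP_s\big[\eps^{-1}(P_\eps f-f)\big]ds .
\]
Taking Laplace transforms, we see that $f_\eps$ is a bounded potential, with $\cala f_\eps=\eps^{-1}(P_\eps f-f)\le h_\eps$ a.e. Let $\alpha>0$. Apply Lemma \ref{lem:dynkin}, integrate by parts against $e^{-\lambda s-\alpha\Gamma_s}$, and discard the nonnegative terminal term. This gives
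\[
f_\eps(x)\ge\E\int_0^Te^{-\lambda s-\alpha\Gamma_s}\Big[(\lambda+\alpha\one_{v\ge N})f_\eps-h_\eps-\langle\nB f_\eps,u_s\rangle\Big](X_s)\,ds .
\]

Let $\eps\to0$. Then $f_\eps\to f$ and $h_\eps\to h$ in $L^q(\nu_x)$. Since $[f_\eps]_x\le e[f]_x$, Proposition \ref{prop:D}(ii) gives $\nB f_\eps\to\one_{v<N}Dv$ in $L^q(\nu_x;K)$. Also $f_\eps(x)\to f(x)$, because $P_sf(x)=\E[Y_s\wedge N]$ and $Y$ is continuous. By \eqref{eq:krylov} we may pass to the limit, and we obtain
\begin{align*}
v(x)\ge{}&N\,\frac{\lambda+\alpha}\alpha\,\E\int_0^Te^{-\lambda s}\,d\big(1-e^{-\alpha\Gamma_s}\big)\\
&+\E\int_0^Te^{-\lambda s-\alpha\Gamma_s}\one_{v(X_s)<N}\big[\ell_0(X_s)\wedge m+\ell_1(u_s)-\Delta(Dv(X_s),u_s)\big]ds .
\end{align*}

Now let $\alpha\to\infty$. The measure $d(1-e^{-\alpha\Gamma_s})$ on $[0,T]$ has mass at most one. It converges weakly to the unit mass at $\tau$ if $\tau<T$, and it vanishes otherwise. Moreover $e^{-\alpha\Gamma_s}\to\one_{s\le\tau}$. Dominated convergence applies to both terms. Finally let $m\to\infty$.
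\end{proof}

\subsection{Synthesis of Nearly Optimal Feedback Controls}

\begin{theorem}\label{thm:synthesis}
Let $v$ be a local mild supersolution at $x$, and let $\eps>0$. There are lifted maps $b_j:\Hb\to U$, delays $\delta_j>0$ and stopping times $0=\sigma_0\le\sigma_1\le\cdots$, with $\sigma_j\uparrow\infty$ a.s., such that
\[
u_t=b_j\big(X^{x,u}_{(t-\delta_j)^+}\big),\qquad\sigma_{j-1}\le t<\sigma_j,
\]
defines a control $u\in\calu$ with $J(x;u)\le v(x)+\eps$.
\end{theorem}

\begin{proof}
We first choose $b_j$ and $\delta_j$ so that the state $X$ of \emph{every} admissible control satisfies
\begin{equation}\label{eq:budget}
\E\int_0^je^{-\lambda t}\one_{v(X_t)<j}\,\Delta\big(Dv(X_t),b_j(X_{(t-\delta_j)^+})\big)\,dt\le2^{-j}\eps .
\end{equation}
Take $b_j$ from \eqref{eq:select}, with $w=Dv$ and error $\eps_j=2^{-j-1}j^{-1}e^{-|\lambda|j}\eps$. By \eqref{eq:H}, the integrand is at most $e^{|\lambda|j}$ times
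\[
\eps_j+F_j(X_t)\,\one_{b_j(X_t)\ne b_j(X_{(t-\delta_j)^+})},\qquad F_j=\|\ell_1\|_\infty+2L\one_{v<j}|Dv|\in L^q(\nu_x).
\]
For $1<r<q$, estimate \eqref{eq:krylov} bounds $\E\int_0^jF_j(X_t)^rdt$ uniformly in the control. H\"older's inequality and Lemma \ref{lem:delay} then give \eqref{eq:budget} for small $\delta_j$.

Let $u^0$ be a constant control. Given $u^{j-1}$ and $\sigma_{j-1}$, let $u^j$ equal $u^{j-1}$ before $\sigma_{j-1}$, and let $u^j_t=b_j(X^{x,u^j}_{(t-\delta_j)^+})$ for $t\ge\sigma_{j-1}$. Because of the delay, this defines $u^j\in\calu$. Put $\sigma_j=\tau_j(u^j)\wedge j$. The states of $u^j$ and $u^{j-1}$ agree up to $\sigma_{j-1}$, so $\sigma_j\ge\sigma_{j-1}$.

Apply \eqref{eq:transfer} to $u^j$ with $N=T=j$. On $[\sigma_{i-1},\sigma_i)$, for $i\le j$, the control is the $i$-th delayed feedback, and $v(X_t)<i$ for a.e.\ $t$. Summing \eqref{eq:budget} over these intervals, we get
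\[
j\,\E\big[e^{-\lambda\sigma_j}\one_{\sigma_j<j}\big]+\E\int_0^{\sigma_j}e^{-\lambda s}\big[\ell_0(X^{x,u^j}_s)+\ell_1(u^j_s)\big]ds\le v(x)+\eps .
\]
In particular $\P(\sigma_j\le T)\le e^{|\lambda|T}(v(x)+\eps)/j$ for $j>T$. Hence $\sigma_j\uparrow\infty$ a.s. Define $u=u^j$ on $[0,\sigma_j)$, and $u=u^0$ on the exceptional null set. Monotone convergence gives $J(x;u)\le v(x)+\eps$.
\end{proof}

\subsection{Proof of the Main Theorem and the Verification Theorem}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Existence and minimality.} By Theorem \ref{thm:synthesis}, every local mild supersolution $v$ at $x$ satisfies $V(x)\le v(x)<\infty$. By Proposition \ref{prop:exist}, this applies to $\bar v$ wherever $\bar v$ is finite. Together with Lemma \ref{lem:upper}, we obtain
\[
V=\bar v\quad\text{on }\Hb .
\]
So $V$ is lifted, and (i) and the first assertion of (ii) hold.

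\emph{Uniqueness.} Let $v$ be a local mild solution at $x$ with $v\le CV$. By (i), $V$ is a local mild solution at $x$ too. Put $\delta=1/(2C)$ and
\[
\tilde v=(1+\delta)V-\delta v\ \text{ on }\{V<\infty\},\qquad\tilde v=+\infty\ \text{ elsewhere}.
\]
Then $\tilde v\ge V/2\ge0$. Considering separately the sets $\{V<2N\}$ and $\{V\ge2N\}$, we find
\[
\tilde v\wedge N=\big[(1+\delta)(V\wedge2N)-\delta(v\wedge2CN)\big]\wedge N .
\]
By Proposition \ref{prop:D} and \eqref{eq:trunc}, $\tilde v\in\calt_x$ and $D\tilde v=(1+\delta)DV-\delta Dv$, $\nu_x$-a.e. Thus $DV$ is a convex combination of $D\tilde v$ and $Dv$. Concavity gives
\[
\Hm(D\tilde v)\le(1+\delta)\Hm(DV)-\delta\Hm(Dv).
\]
The continuous modifications of $v(Z_t)$ and $V(Z_t)$ have locally bounded paths. So, by \eqref{eq:trunc}, $|Dv(Z_t)|$ and $|DV(Z_t)|$ are a.s.\ locally integrable in $t$, and then so is $\ell_0(Z_t)$. It follows that the process \eqref{eq:locmart} for $\tilde v$ is a linear combination of those for $V$ and $v$, minus a continuous nondecreasing process. Hence $\tilde v$ is a local mild supersolution at $x$. Minimality gives $\tilde v(x)\ge V(x)$, that is, $v(x)\le V(x)$.

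If $\lambda>0$ and $v\le C(1+V)$, apply this result to the cost $\ell_0+\lambda$. For that cost, $v+1$ is a local mild solution at $x$ and $V+1$ is the value function.

\emph{Mild form.} The condition $R_\lambda\ell_0(x)<\infty$ is necessary by definition. Assume that it holds. Then $V(x)\le J(x;0)<\infty$. Let $Y$ be the continuous modification of $V(Z_t)$, and put
\[
\eta_t=\int_t^\infty e^{-\lambda s}[\ell_0(Z_s)+\ell_1(0)]\,ds .
\]
By \eqref{eq:upper} with $u=0$, we have $e^{-\lambda t}Y_t\le\E[\eta_t|\calf_t]$. For continuous modifications this holds for all $t$ simultaneously, and therefore at bounded stopping times. Let $\tau_n\uparrow\infty$ be bounded stopping times that localize \eqref{eq:locmart}. Then
\[
V(x)=\E\big[e^{-\lambda\tau_n}Y_{\tau_n}\big]+\E[\eta_0-\eta_{\tau_n}]-\E\int_0^{\tau_n}e^{-\lambda s}\Delta(DV(Z_s),0)\,ds .
\]
The first term lies between $0$ and $\E\eta_{\tau_n}$, which tends to zero. The last term converges monotonically, and its limit must be finite. Since $\Hm(DV)=\ell_1(0)-\Delta(DV,0)$, we get $R_\lambda|\Hm(DV)|(x)<\infty$ and \eqref{eq:mild}.

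\emph{Regularity.} The first assertion of (iv) is Proposition \ref{prop:reg}. If \eqref{eq:moment} holds at every point, then $V$ is finite and $w_n\to\nB V$ everywhere. On the other hand, $w_n\to DV$ in $\nu_y$-measure by Proposition \ref{prop:exist}. So the two gradients agree $\nu_y$-a.e. Finally,
\[
\E e^{a|W_A(t)|_H^2}\le(1-2a\operatorname{Tr}Q_t)^{-1/2}\qquad\text{if }0\le2a\operatorname{Tr}Q_t<1,
\]
and $\operatorname{Tr}Q_t\to0$ as $t\to0$. Hence the bound $\ell_0+V\le Ce^{c|\cdot|^2}$ implies \eqref{eq:moment} with $r=2$ and $T$ small.
\end{proof}

Taking $v=V$ in Theorem \ref{thm:synthesis} now gives $\eps$-optimal controls whenever $V(x)<\infty$. Optimal controls, when they exist, are characterized as follows.

\begin{theorem}\label{thm:verif}
Let $V(x)<\infty$. For every $u\in\calu$ we have, in $[0,+\infty]$,
\begin{equation}\label{eq:fund}
J(x;u)=V(x)+\E\int_0^\infty e^{-\lambda t}\Delta(DV(X_t),u_t)\,dt .
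\end{equation}
Hence $u$ is optimal if and only if $u_t$ minimizes $H_{CV}(DV(X_t);\cdot)$ over $U$, $dt\otimes\P$-a.e.
\end{theorem}

\begin{proof}
Suppose that the right side is finite. Then \eqref{eq:transfer} with $v=V$ shows that $\tau_N(u)\uparrow\infty$ a.s. Letting $N\to\infty$ and $T\to\infty$ there gives the inequality $\le$ in \eqref{eq:fund}.

Conversely, Lemma \ref{lem:dynkin} gives
\[
v_n(x)=e^{-\lambda T}\E v_n(X_T)+\E\int_0^Te^{-\lambda t}\big[c_n(X_t)-(\mu-\lambda)v_n(X_t)+\ell_1(u_t)-\Delta(w_n(X_t),u_t)\big]dt .
\]
We have $c_n-(\mu-\lambda)v_n\le\ell_0$. Using \eqref{eq:upper} at time $T$, we deduce
\[
v_n(x)+\E\int_0^Te^{-\lambda t}\Delta(w_n(X_t),u_t)\,dt\le J(x;u).
\]
Along a subsequence, $w_n\to DV$, $\nu_x$-a.e. By Lemma \ref{lem:laws}, $w_n(X_t)\to DV(X_t)$, $dt\otimes\P$-a.e., along that subsequence. Apply Fatou's lemma and let $T\to\infty$.
\end{proof}

\subsection{Polynomial Growth and Sharpness}

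\begin{corollary}\label{cor:poly}
Assume also that $\|e^{tA}\|_{\call(\Hb)}\le Me^{\omega t}$ and $\ell_0(x)\le C(1+|x|^p)$, with $\omega,p\ge0$, and let $\lambda>p\omega$. Then $V$ is $B$-Fr\'echet differentiable everywhere, and
\begin{equation}\label{eq:poly}
|V(x)|+|\nB V(x)|\le C'(1+|x|^p),\qquad V(x)=R_\lambda\big[\ell_0+\Hm(\nB V)\big](x),\qquad x\in\Hb .
\end{equation}
It is the only real valued lifted function with these properties. If $\ell_0$ is continuous, so are $V$ and $\nB V$.
\end{corollary}

\begin{proof}
Splitting the stochastic convolution over unit time intervals, we get, for all processes $u$ with $|u|\le L$,
\begin{equation}\label{eq:mom}
\big\|1+|X^{x,u}_t|^p\big\|_{L^2(\Omega)}\le C(1+t)^pe^{p\omega t}(1+|x|^p).
\end{equation}
Thus $V(x)\le C(1+|x|^p)$. Proposition \ref{prop:reg}, with $r=2$ and $R=T=1$, shows that $w_n\to\nB V$ and $|w_n(x)|\le C(1+|x|^p)$. Put $g=\ell_0+\Hm(\nB V)$. Dominated convergence in the equation for $v_n$ gives $V=R_\mu[g+(\mu-\lambda)V]$. By \eqref{eq:mom}, the identity $R_\mu+(\mu-\lambda)R_\lambda R_\mu=R_\lambda$ holds on functions with this growth. It gives $V=R_\lambda g$.

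Let $v$ be another lifted function with the stated properties, and now put $g=\ell_0+\Hm(\nB v)$ and $g_m=(-m)\vee(g\wedge m)$. By \eqref{eq:grad} and \eqref{eq:mom}, $R_\lambda g_m\to v$ and $\nB R_\lambda g_m\to\nB v$ pointwise, with a common bound $C(1+|x|^p)$. Passing to the limit in \eqref{eq:dynkin}, we obtain
\[
v(x)=J(x;u)-\E\int_0^\infty e^{-\lambda t}\Delta(\nB v(X_t),u_t)\,dt,\qquad u\in\calu .
\]
By \eqref{eq:mom}, the part of the last term with $t>T$ is small for large $T$, uniformly in $u$. The part with $t\le T$ can be made arbitrarily small by a delayed feedback, using \eqref{eq:select}, the Cauchy-Schwarz inequality and Lemma \ref{lem:delay}. Hence $v=V$.

Suppose that $\ell_0$ is continuous. Then each $v_n$ is continuous, and each $J(\cdot;u)$ is continuous by dominated convergence. So $V=\sup_nv_n=\inf_uJ(\cdot;u)$ is continuous. By \eqref{eq:grad}, $\nB P_\tau V$ is continuous. By \eqref{eq:reg}, $e^{-\mu\tau}\nB P_\tau V\to\nB V$ uniformly on bounded sets as $\tau\to0$.
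\end{proof}

\begin{remark}\label{rem:sharp}
In the following examples $H=\Hb=K=\Xi=\cale=\R^d$, $B=G=\Upsilon=I$ and $\ell_1=0$. Hypothesis \ref{hyp:lift} holds with $\gamma=1/2$.
\begin{itemize}
\item[(a)] \emph{The threshold $p\omega$ is sharp.} Let $d=1$, $A=\omega>0$ and $\ell_0(x)=|x|^p$ with $p>0$. The variable $e^{-\omega t}X_t$ differs from $x+\int_0^te^{-\omega s}dW_s$ by at most $L/\omega$. Hence $\E|X_t|^p\ge ce^{p\omega t}$ for $t\ge1$, for every control. If $\lambda\le p\omega$, then $V\equiv+\infty$, and there is no local mild supersolution at any point.

\item[(b)] \emph{The uniqueness class is sharp in the scale of powers.} In the same example let $U=\{0\}$ and $\lambda>p\omega$, so that $\Hm=0$ and $V(x)\ge c|x|^p$. With $\zeta$ standard normal, the function $\varphi(x)=\E|x+\zeta/\sqrt{2\omega}|^{\lambda/\omega}$ satisfies $P_t\varphi=e^{\lambda t}\varphi$. Thus $V+\varphi$ is a second local mild solution at every point; it belongs to $\calt_x$ by Lemma \ref{lem:tanaka} with $h=\lambda N$. It is bounded by $C(1+V)^{\lambda/(p\omega)}$, and this exponent can be any number greater than one.

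\item[(c)] \emph{Localization is needed.} Let $d=1$, $A=0$, $U=[-1,1]$ and $\ell_0(x)=e^x$. The control $u=-1$ is optimal, and $V(x)=e^x/(\lambda+1/2)$ for $\lambda>-1/2$. For $|\lambda|<1/2$, the function $\ell_0+\Hm(V')$ is a nonzero multiple of $e^x$, and the integral in \eqref{eq:mild} diverges.

\item[(d)] \emph{A generalized gradient is needed.} Let $d=3$, $A=0$, $\lambda>0$ and $0\in U$. Let $\ell_0(x)=\sum_j2^{-j}|x-x_j|^{-2}$, with $(x_j)$ dense in $\R^3$. Since $\ell_0\in L^1+L^\infty$, the function $V\le R_\lambda\ell_0$ is finite a.e. For every control started at $x_j$ and $t\le1$, we have $\E|X_t-x_j|^{-2}\ge c/t$. So $V(x_j)=+\infty$, and $V$ is discontinuous at every point where it is finite.
\end{itemize}
\end{remark}

\section{Example 1: A Stochastic Wave Equation with Unbounded Cost}\label{sec:wave}

Consider a string with fixed ends, driven by space-time white noise:
\[
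\partial_t^2y=\partial_\xi^2y+u+\dot W\quad\text{in }(0,\infty)\times(0,\pi),\qquad y(t,0)=y(t,\pi)=0 .
\]
We take $H=\Hb=\cale=L^2\times H^{-1}$, $K=\Xi=L^2$, $Bk=Gk=(0,k)$ and $\Upsilon=I$. Every Borel function is then lifted. The wave group is unitary and $G$ is Hilbert-Schmidt, so $Q_t$ is of trace class.

The smoothing estimate is known, see \cite{MP}, and we recall the argument. The number $|\Lambda(t)k|$ is the least $L^2(0,t;K)$ norm of a control that steers the deterministic system from $Bk$ to $0$ in time $t$ \cite[Appendix B]{DPZ}. In the $n$-th sine mode, the function $y_n(s)=k_n(1-s/t)^2\sin(ns)/n$ has the required initial and final data, and $|y_n''+n^2y_n|\le6|k_n|/t$. Hence $\|\Lambda(t)\|\le6t^{-1/2}$.

Corollary \ref{cor:poly} applies with $\omega=0$. For every $\lambda>0$ and every nonnegative Borel cost of polynomial growth, the value function is the unique solution with the properties \eqref{eq:poly}. This covers the tracking cost $|y-y_*|^2_{L^2}$, although the system has no damping.

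\section{Example 2: A Stochastic Heat Equation with Boundary Control}\label{sec:heat}

Consider the equation
\[
\partial_ty=\partial_\xi^2y+\dot W\quad\text{in }(0,\infty)\times(0,\pi),\qquad-\partial_\xi y(t,0)=u_t,\quad\partial_\xi y(t,\pi)=0,
\]
with a compact set $U\subset K=\R$ containing $0$. Let $H=\Xi=L^2(0,\pi)$ and $G=I$. Let $A$ be the Neumann Laplacian, with orthonormal eigenfunctions $e_n$ and eigenvalues $-n^2$, $n\ge0$. Let $\Hb=\cale$ be the completion of $H$ for the norm $(\sum_n(1+n^2)^{-3/4}\langle x,e_n\rangle^2)^{1/2}$, and let $\Upsilon=I$.

The control operator is $Bk=k\sum_ne_n(0)e_n$. It takes values in $\Hb$ but not in $H$, so the control does not act through the noise. Since $z/(e^z-1)\le e^{-z/2}$ for $z>0$,
\[
\|\Lambda(t)\|^2=\sum_{n\ge0}\frac{e_n(0)^2e^{-2n^2t}}{\int_0^te^{-2n^2s}ds}\le\frac2{\pi t}\sum_{n\ge0}e^{-n^2t}\le C\big(t^{-1}+t^{-3/2}\big).
\]
So Hypothesis \ref{hyp:lift} holds with $\gamma=3/4$.

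\begin{proposition}
Let $F:\R\to[0,+\infty]$ be Borel, with $\int_\R F(r)(1+|r|)^{-m}dr<\infty$ for some $m\ge0$. Put $\ell_0(x)=\int_0^\pi F(x(\xi))\,d\xi$ for $x\in H$, and $\ell_0=+\infty$ on $\Hb\setminus H$. Let $\ell_1$ be as in Hypothesis \ref{hyp:cost}. Then, for every $\lambda>0$, $V$ is a mild solution of \eqref{HJB}, in the sense of Definition \ref{def:sol}, at every $x\in L^\infty(0,\pi)$.
\end{proposition}

\begin{proof}
The function $\ell_0$ is Borel, by a monotone class argument in $F$ and because Borel subsets of $H$ are Borel in $\Hb$. Let $p_s$ be the Neumann heat kernel. The variable $Z^x_t(\xi)$ is Gaussian, with mean bounded by $|x|_{L^\infty}$ and with variance $\int_0^tp_{2s}(\xi,\xi)\,ds\in[c\sqrt t,\,C(1+t)]$. Its density at $r$ is therefore at most $C_xt^{-1/4}(1+t)^{m/2}(1+|r|)^{-m}$. Hence $P_t\ell_0(x)\le C_xt^{-1/4}(1+t)^{m/2}$, and $R_\lambda\ell_0(x)<\infty$. Theorem \ref{thm:main}(iii) applies.
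\end{proof}

Theorems \ref{thm:synthesis} and \ref{thm:verif} apply at the same points. Admissible choices include the double well $F(r)=(r^2-1)^2$ and the singular penalty $F(r)=|r|^{-1/2}$. Both give costs that are unbounded on every ball of $H$.

\begin{thebibliography}{99}

\bibitem{BL} D. Bakry, M. Ledoux, L\'evy-Gromov's isoperimetric inequality for an infinite dimensional diffusion generator, \emph{Invent. Math.} 123 (1996), 259--281.

\bibitem{BBGGPV} Ph. B\'enilan, L. Boccardo, T. Gallou\"et, R. Gariepy, M. Pierre, J. L. V\'azquez, An $L^1$-theory of existence and uniqueness of solutions of nonlinear elliptic equations, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 22 (1995), 241--273.

\bibitem{BoGa} L. Boccardo, T. Gallou\"et, Non-linear elliptic and parabolic equations involving measure data, \emph{J. Funct. Anal.} 87 (1989), 149--169.

\bibitem{BKS} V. I. Bogachev, E. D. Kosov, A. V. Shaposhnikov, Regularity of solutions to Kolmogorov equations with perturbed drifts, arXiv:2104.04674.

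\bibitem{BF} G. Bolli, F. Fuchs, Projected evolutionary lifting and well-posedness of stationary Hamilton-Jacobi-Bellman equations in infinite dimensions, arXiv:2605.05028.

\bibitem{BG} G. Bolli, F. Gozzi, Lifting and partial smoothing for stationary HJB equations and related control problems in infinite dimensions, arXiv:2510.25894.

\bibitem{CM} P.-L. Chow, J.-L. Menaldi, Infinite-dimensional Hamilton-Jacobi-Bellman equations in Gauss-Sobolev spaces, \emph{Nonlinear Anal.} 29 (1997), 415--426.

\bibitem{CPP} D. Criens, H. Park, J. Park, Stochastic control representations for extremal solutions of HJB Dirichlet problems with measurable coefficients, arXiv:2611.21092.

\bibitem{DPZ} G. Da Prato, J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed., Cambridge University Press, 2014.

\bibitem{deFeo} F. de Feo, Stochastic optimal control with measurable coefficients and applications, arXiv:2502.02352.

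\bibitem{FGS} G. Fabbri, F. Gozzi, A. \'Swi\c{e}ch, \emph{Stochastic Optimal Control in Infinite Dimension: Dynamic Programming and HJB Equations}, Springer, 2017.

\bibitem{FT} M. Fuhrman, G. Tessitore, Infinite horizon backward stochastic differential equations and elliptic equations in Hilbert spaces, \emph{Ann. Probab.} 32 (2004), 607--660.

\bibitem{GG} B. Goldys, F. Gozzi, Second order parabolic Hamilton-Jacobi-Bellman equations in Hilbert spaces and stochastic control: $L^2_\mu$ approach, \emph{Stochastic Process. Appl.} 116 (2006), 1932--1963.

\bibitem{GM1} F. Gozzi, F. Masiero, Stochastic optimal control with delay in the control I: solving the HJB equation through partial smoothing, \emph{SIAM J. Control Optim.} 55 (2017), 2981--3012.

\bibitem{GM2} F. Gozzi, F. Masiero, Stochastic control problems with unbounded control operators: solutions through generalized derivatives, arXiv:2107.04305.

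\bibitem{GM3} F. Gozzi, F. Masiero, Lifting partial smoothing to solve HJB equations and stochastic control problems, arXiv:2306.06016.

\bibitem{MP} F. Masiero, E. Priola, Well-posedness of semilinear stochastic wave equations with H\"older continuous coefficients, \emph{J. Differential Equations} 263 (2017), 1773--1812.

\bibitem{Strauch} R. E. Strauch, Negative dynamic programming, \emph{Ann. Math. Statist.} 37 (1966), 871--890.

\bibitem{Whittle} P. Whittle, A simple condition for regularity in negative programming, \emph{J. Appl. Probab.} 16 (1979), 305--318.

\bibitem{YB} H. Yu, D. P. Bertsekas, A mixed value and policy iteration method for stochastic control with universally measurable policies, \emph{Math. Oper. Res.} 40 (2015), 926--968.

\end{thebibliography}

\end{document}
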